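# Minimax Functional Tucker Reconstruction with RKHS Factors: The Statistical Cost of Rank Is Polylogarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Tucker models recover a field on a $d$-fold product domain from $n$ noisy point values. For factors in reproducing kernel Hilbert spaces (RKHSs), Liu et al. bound the statistical error at rank $r$ by $\sqrt{r^d/n}$. Under the same assumptions, we construct a rank-$r$ estimator with statistical error
$$\big(\log^{d-1}(1+\min(r,n))/n\big)^{\alpha/(2\alpha+1)},$$
where $\alpha$ is the product of the eigenvalue-decay and source exponents. Its approximation error is within a constant of the best possible at rank $r$, and it is computed by matrix singular value decompositions. A matching lower bound holds for all $n$ and $r$. For every sequence of ranks tending to infinity, we also determine the exact asymptotic minimax constant. The rank constraint stops reducing the risk at $r=n^{1/(4\alpha+2)+o(1)}$.

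## 1 Introduction

Recovering a field from scattered measurements requires structural assumptions. Functional Tucker models combine two of them: the field has low multilinear rank, and its factors are smooth. A basic question is how the rank affects the number of measurements needed.

Liu et al. [1] study this question for their PhysFTM model. They assume a source condition of order $v>1/2$ and mode-wise eigenvalue decay $m^{-\beta}$. When $s_0=(\beta(2v-1)-1)/2$ is positive, their main theorem states that, with probability at least $1-\delta$,
$$\|\hat u_r-u\|_{L^2(\rho)}\lesssim r^{-s_0}+\sqrt{\frac{r^d+\log(1/\delta)}{n}}.\tag{1}$$
The best choice of $r$ gives $n^{-s_0/(2s_0+d)}$. Tensor-product kernel methods, which ignore rank, are already known to reach the faster rate $(\log^{d-1}n/n)^{\alpha/(2\alpha+1)}$ with $\alpha=\beta v$ [2–5]. Estimators that exploit rank reach the univariate rate in related models, with a factor polynomial in the rank [6–8]. These results leave open the risk under the source condition and the rank constraint together.

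We determine this risk. The idea is to divide the spectrum into dyadic blocks and view each block as a matrix. At any frequency level, only $O(\log^{d-1}(1+r))$ of these matrices have a side shorter than $r$. In the others, rank truncation reduces the noise by a factor that decays geometrically as the shorter side doubles.

The contributions are as follows.

1) We prove an oracle inequality that improves both rank-dependent terms of (1). The estimator runs in polynomial time and needs no singular-value gap or uniform bound on the eigenfunctions.
2) We prove a matching lower bound, uniformly in $n$ and $r$. We also show that every linear estimator pays the full factor $\log^{d-1}n$, even on rank-one fields.
3) We compute the exact asymptotic minimax risk whenever $r\to\infty$.

## 2 Related Work

**Regression in tensor-product spaces.** Lin [2] established the rate $(\log^{d-1}n/n)^{\alpha/(2\alpha+1)}$ for tensor-product Sobolev spaces, and Ingster and Suslina [3] studied sharp asymptotics in white noise. Blanchard and Mücke [4] treat source conditions under general eigenvalue decay. Kalogridis [5] extends the tensor-product rates to general losses. For fields of Tucker rank $r$, our rate is of smaller order whenever $\log r=o(\log n)$. Our constant is smaller when $r=n^{a}$ with $0<a<1/(4\alpha+2)$.

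**Estimation of low-rank functions.** The closest oracle inequality we know is due to Peng, Khoo and Wang [6]. For density estimation, it bounds the error by the best Tucker approximation error plus $r^{d/2}n^{-\alpha/(2\alpha+1)}$. It assumes isotropic smoothness, which is weaker than a tensor source condition. Kanagawa et al. [7] and Suzuki et al. [8] treat sums of products with separately bounded RKHS factors. Koltchinskii and Rangel [9] treat smooth low-rank matrices. These classes differ from ours, and the bounds for them depend polynomially on the rank.

**Low-rank approximation and proof techniques.** Approximation rates under mixed smoothness appear in [10–12]. Our Lemma 4 is the argument of Bachmayr, Nouy and Schneider [11, Proposition 3.6] in an eigenbasis, and we claim no novelty for it. The estimator uses empirical coefficients under a known design as in [13], rank penalization as in [14, 15], and the higher-order SVD [16]. The lower bound for linear estimators follows an idea of Donoho, Liu and MacGibbon [17]. The exact constant builds on Pinsker's filter [18] and the van Trees approach to its lower bound [19, 20]. What is new is the analysis of the rank constraint across dyadic blocks, and the rates and constants that follow from it.

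## 3 Methodology

### 3.1 Problem setup and source class

**Sparse observations.** Fix $d\ge2$. For each mode $j$, let $\mathcal H_j$ be a separable RKHS with measurable kernel $K_j$ on a probability space $(\mathcal Z_j,\rho_j)$. Its integral operator $T_j$ has positive eigenvalues $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$ and $L^2$-orthonormal eigenfunctions $\phi_{j,m}$, with $\sqrt{\lambda_{j,m}}\phi_{j,m}$ orthonormal in $\mathcal H_j$. Put $\rho=\bigotimes_j\rho_j$ and $T=\bigotimes_jT_j$. We write $\|\cdot\|$ for the $L^2(\rho)$ norm and for the Euclidean norm of an array. We assume:

- **(A1)** The pairs $(z_i,y_i)$, $i\le n$, are i.i.d., with $z_i\sim\rho$ and $y_i=u(z_i)+\varepsilon_i$.
- **(A2)** $\mathbb E[e^{t\varepsilon_i}\mid z_i]\le e^{\sigma^2t^2/2}$ for all real $t$.
- **(A3)** $K_j(x,x)\le\kappa^2$ for all $j$ and $x$.
- **(A4)** $u=T^vg$ with $\|g\|\le R$ and $v>1/2$.
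- **(A5)** $\lambda_{j,m}\le K_0m^{-\beta}$ with $\beta>0$.

These assumptions are all made in [1], where (A3) is introduced in the proof. We drop the condition $\beta(2v-1)>1$. Rescaling the kernels changes only $\kappa$ and $R$, so we take $K_0=1$. Constants $c,C>0$ may depend on $d,\beta,v,\kappa,\sigma,R$, but never on $n$, $r$ or $\delta$.

**Spectral coordinates.** For $\boldsymbol m\in\mathbb N^d$, set
$$\alpha=\beta v,\qquad \nu_{j,m}=\lambda_{j,m}^{-1/\beta}\ge m,\qquad \nu_{\boldsymbol m}=\prod_j\nu_{j,m_j},\qquad \Phi_{\boldsymbol m}=\bigotimes_j\phi_{j,m_j}.$$
Then $2\alpha>\beta$, and (A4) says that $u$ belongs to
$$\mathcal S=\Big\{\sum_{\boldsymbol m}\theta_{\boldsymbol m}\Phi_{\boldsymbol m}:\ \sum_{\boldsymbol m}\nu_{\boldsymbol m}^{2\alpha}\theta_{\boldsymbol m}^2\le R^2\Big\}.$$

**Tucker rank.** A function has rank at most $r$ if it lies in $U_1\otimes\dots\otimes U_d$ for subspaces $U_j\subset L^2(\rho_j)$ of dimension at most $r$. Every mode unfolding of its coefficient array then has matrix rank at most $r$. Define
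$$e_r(u)=\inf_{\operatorname{rank}f\le r}\|u-f\|,\qquad \mathcal S_r=\{u\in\mathcal S:\operatorname{rank}u\le r\}.$$

The analysis in [1] confines the factors to the first $r$ eigenfunctions. Such an estimator cannot recover even a multiple of the rank-one field $\Phi_{(r+1,1,\dots,1)}$. We learn the $r$ factors from the data.

### 3.2 Blockwise spectral Tucker estimator

**Dyadic blocks.** For $k\in\mathbb N_0^d$, let
$$I_k=\{\boldsymbol m:\ 2^{k_j}\le\nu_{j,m_j}<2^{k_j+1}\text{ for all }j\}.$$
The *level* of this block is $|k|=\sum_jk_j$. For an array $\xi$, let $\xi_k$ be its restriction to $I_k$, unfolded into a matrix along the first mode at which $k_j$ is largest. Empty blocks are ignored. We write $[B]_s$ for a best rank-$s$ approximation of a matrix $B$, with $[B]_0=0$.

**The estimator.** Let $\bar L$ be the largest integer $\ell\ge0$ with $2^{(\beta+1)\ell}(\ell+1)^d\le n$. Fix a constant $A$, and put
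$$w_\ell(s)=2^\ell\log_2^{d-1}(1+s),\qquad \omega_\ell=\frac{2^{-\beta\ell}}{\ell+1}.$$

1. Compute $Y_{\boldsymbol m}=n^{-1}\sum_iy_i\Phi_{\boldsymbol m}(z_i)$ on the levels $\ell\le\bar L$.
2. On each of these levels, choose
$$\hat s_\ell\in\arg\min_{0\le s\le2^{\ell+1}}\Big\{\sum_{|k|=\ell}\|Y_k-[Y_k]_s\|^2+\frac{Aw_\ell(s)}n\Big\}.$$
3. Project the array $([Y_k]_{\hat s_\ell})_{|k|=\ell}$ onto the centered Euclidean ball of radius $\sqrt{A\omega_\ell}$. Let $\tilde u$ have these coefficients, and zero coefficients above level $\bar L$.
4. Let $P_j$ project onto the $r$ leading left singular vectors of the mode-$j$ unfolding of $\tilde u$. Output $\hat u_r=(P_1\otimes\dots\otimes P_d)\tilde u$.

The output has rank at most $r$, and its factors lie in the spaces $\mathcal H_j$. Only $O(n)$ empirical coefficients are formed. Given the eigenpairs, the cost is polynomial in $n$ for fixed $d$.

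### 3.3 Reconstruction analysis

The proofs are in the appendices. Define
$$\psi_n(r)=\Big(\frac{\log^{d-1}(1+\min(r,n))}{n}\Big)^{\alpha/(2\alpha+1)}.$$

**Theorem 1 (Fixed-rank oracle inequality).** *Assume (A1)–(A5). There is a constant $A_0$ such that the following holds for each $A\ge A_0$, with $C$ also depending on $A$. For all $n\ge1$ and $0<\delta\le1/2$, with probability at least $1-\delta$, simultaneously for all $r\ge1$,*
$$\|\hat u_r-u\|\le C\min_{1\le s\le r}\big\{e_s(u)+\psi_n(s)\big\}+C\sqrt{\frac{\log(1/\delta)}n}.\tag{2}$$
*Moreover, $e_s(u)\le Cs^{-2\alpha}\log^{2\alpha(d-2)}(1+s)$ for every $u\in\mathcal S$.*

Because of the minimum over $s$, overstating the rank does not worsen the bound. The estimator does not use $\delta$, and one value of $A$ serves all $v\ge v_0>1/2$.

**Corollary 1 (Sample complexity).** *Let $0<\epsilon\le1/2$. In Theorem 1, suppose that $e_r(u)\le c\epsilon$ and*
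$$n\ge C\Big(\epsilon^{-2-1/\alpha}\log^{d-1}\big(1+\min(r,1/\epsilon)\big)+\epsilon^{-2}\log(1/\delta)\Big).$$
*Then $\|\hat u_r-u\|\le\epsilon$ with probability at least $1-\delta$. The condition on $e_r(u)$ holds on $\mathcal S_r$. It holds on all of $\mathcal S$ once $r\ge C\epsilon^{-1/(2\alpha)}\log^{d-2}(1/\epsilon)$.*

### 3.4 Optimality and exact risk

Now let $R,\sigma>0$, and let the noise be $N(0,\sigma^2)$, independent of the design. The minimax risk over all estimators, of any rank, is
$$\mathcal R_{n,r}=\inf_{\hat u}\sup_{u\in\mathcal S_r}\mathbb E\|\hat u-u\|^2.$$
Call an estimator *linear* if it equals $\sum_iy_iG_i$, where the functions $G_i$ depend only on $z_1,\dots,z_n$. Kernel ridge regression with a deterministic penalty is an example.

**Theorem 2 (Minimax rate at every rank).** *Assume also that $\lambda_{j,m}\ge(c_0/m)^\beta$ for all $j,m$ and some $c_0>0$. Then, with constants also depending on $c_0$,*
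$$c\,\psi_n(r)^2\le\mathcal R_{n,r}\le C\,\psi_n(r)^2\qquad\text{for all }n,r\ge1.$$
*Every linear estimator satisfies $\sup_{u\in\mathcal S_1}\mathbb E\|\hat u-u\|^2\ge c\,\psi_n(n)^2$.*

To state the exact constant, put $V_d(\gamma)=1$ for $\gamma\ge1/2$, and
$$V_d(\gamma)=d\gamma^{d-1}+\sum_{i=0}^d(-1)^i\binom di(1-i\gamma)_+^{d-1}\qquad(0<\gamma<1/2).\tag{3}$$
By inclusion–exclusion, the sum in (3) is the probability that all coordinates of a uniform point of the probability simplex in $\mathbb R^d$ are at most $\gamma$. It is therefore nonnegative, and it vanishes for $\gamma\le1/d$. The whole expression is the probability that no coordinate lies in $(\gamma,1-\gamma)$.

**Theorem 3 (Exact asymptotic risk).** *Assume also that $\lambda_{j,m}\sim(c_j/m)^\beta$ as $m\to\infty$, with $c_j>0$. For every sequence $r=r_n\to\infty$,*
$$\mathcal R_{n,r}\sim\big((2\alpha+1)R^2\big)^{\frac1{2\alpha+1}}\Big(\frac{\alpha}{\alpha+1}\cdot\frac{\sigma^2D_{n,r}}n\Big)^{\frac{2\alpha}{2\alpha+1}},\tag{4}$$
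*where*
$$D_{n,r}=\frac{c_1\cdots c_d}{(d-1)!}\Big(\frac{\log n}{2\alpha+1}\Big)^{d-1}V_d\Big(\frac{(2\alpha+1)\log r}{\log n}\Big).$$
*Given $r,\alpha,R,\sigma$, a polynomial-time estimator attains (4).*

## 4 Comparison of the Bounds

**Comparison with (1).** We have $s_0=\alpha-(\beta+1)/2$, so $e_r(u)\lesssim r^{-s_0}$. Also,
$$\psi_n(r)\lesssim n^{-s_0/(2s_0+d)}\le r^{-s_0}+\sqrt{r^d/n}.$$
Thus (2) implies a bound of the form (1) for every $n$ and $r$.

**Three rank regimes.** For $r\le n^{1/(d(2\alpha+1))}$, we have $D_{n,r}=d\,c_1\cdots c_d\log^{d-1}r/(d-1)!$. For $r\ge n^{1/(4\alpha+2)}$, formula (4) is Pinsker's value for the whole ellipsoid $\mathcal S$. Between these thresholds, (3) interpolates and is strictly below one. For example, $V_3(\gamma)=3\gamma^2+(3\gamma-1)_+^2$ for $\gamma\le1/2$.

**The Matérn-$3/2$ kernel.** The example in [1] has $\beta=4$ and $v=2$, so $\alpha=8$. For $d=3$ and fixed $\delta$, the guarantees on $\mathcal S_r$ are as follows.

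| Bound | Error |
|---|---|
| (1), with the best truncation level | $n^{-11/28}$ |
| Tensor-product kernel rate | $(\log^2n/n)^{8/17}$ |
| Theorem 1 | $(\log^2(1+\min(r,n))/n)^{8/17}$ |

## 5 Conclusion

Under a tensor source condition, Tucker rank enters the sample complexity only through a factor of at most $\log^{d-1}(1+r)$. Blockwise SVDs attain the minimax rate at every rank, and the minimax constant is explicit for diverging ranks.

Three limitations remain. First, as in the analysis of [1], the design is i.i.d. from a product measure and the eigenpairs are known. We do not treat fixed sensors, PDE residuals, or the PhysFTM training algorithm. Second, the constants in Theorems 1 and 2 are not optimized in $d$ or $\sigma$. Third, for bounded rank we determine the rate but not the exact constant.

## Appendix A. Reconstruction analysis

### From mode-wise spectra to blocks

Bessel's inequality in each $\mathcal H_j$ gives $\sum_{\boldsymbol m}\nu_{\boldsymbol m}^{-\beta}\Phi_{\boldsymbol m}(z)^2\le\kappa^{2d}$. By Cauchy–Schwarz,
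$$\Big\|\sum_{\boldsymbol m}\xi_{\boldsymbol m}\Phi_{\boldsymbol m}\Big\|_\infty^2\le\kappa^{2d}\sum_{\boldsymbol m}\nu_{\boldsymbol m}^\beta\xi_{\boldsymbol m}^2.\tag{5}$$
In particular, $\|u\|_\infty\le\kappa^dR$. Hence $y$ is sub-Gaussian, and $\mathbb E[y^4\mid z]\le M^4$ for a constant $M$.

On $I_k$ we have $2^{|k|}\le\nu_{\boldsymbol m}<2^{|k|+d}$ and $m_j<2^{k_j+1}$. Consequently,
$$\sum_{|k|\le\ell}\sum_{\boldsymbol m\in I_k}\Phi_{\boldsymbol m}(z)^2\le b_\ell^2:=\kappa^{2d}2^{\beta(\ell+d)}.\tag{6}$$
We measure the shorter side of a block by
$$h(k)=\min\Big(\max_jk_j,\ |k|-\max_jk_j\Big).$$
Once one largest coordinate of $k$ is set aside, each remaining coordinate is at most $h(k)$.

**Lemma 1 (Counting blocks).** *On any level, at most $2d(h+1)^{d-2}$ blocks have $h(k)=h$. Consequently, for integers $H\ge0$ and $s\ge1$,*
$$\sum_{|k|=\ell,\ h(k)>H}2^{(H-h(k))/2}\le C(H+1)^{d-2},\qquad \sum_{|k|=\ell}\min\big(1,\sqrt{s2^{-h(k)}}\big)\le C\log^{d-1}(1+s).$$

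*Proof.* A largest coordinate has $d$ possible positions, and its value is $h$ or $\ell-h$. The other coordinates lie in $\{0,\dots,h\}$, and one of them is determined by the rest. This proves the count. The first sum is then at most $2d\sum_{i\ge1}(H+i+1)^{d-2}2^{-i/2}$. For the second, split at $H=\lceil\log_2s\rceil$. ∎

### Statistical error

Let $\theta$ be the coefficient array of $u$, and let $\Xi=Y-\theta$, with $Y_{\boldsymbol m}$ defined for every $\boldsymbol m$ by the formula in Step 1. For a matrix $B$, put
$$\|B\|_{(s)}=\|[B]_s\|=\sup\{\langle B,W\rangle:\operatorname{rank}W\le s,\ \|W\|\le1\}.$$

**Lemma 2 (Noise in one block).** *If $2^{\beta|k|}\le n$, then*
$$\mathbb E\|\Xi_k\|_{(s)}^2\le C\,\frac{2^{|k|}}n\min\big(1,\sqrt{s2^{-h(k)}}\big).$$

*Proof.* Write $\ell=|k|$, and let $j$ be the unfolding mode. The matrix is $p\times q$, with $p\le2^{k_j+1}$ and $q\le2^{\ell-k_j+d-1}$. Thus
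$$pq\le C2^\ell,\qquad pq(p+q)\le C2^{2\ell-h(k)}.$$
Summing the variances of the entries gives $\mathbb E\|\Xi_k\|^2\le M^2pq/n$. This is the first bound in the minimum.

The matrix $Y_k$ is an average of independent copies of $X=y\,ab^\top$. Here $a$ lists the mode-$j$ eigenfunctions in the block, and $b$ lists the products of the other eigenfunctions. Since $\rho$ is a product measure, $a$ and $b$ are independent, with $\mathbb Eaa^\top=I_p$ and $\mathbb Ebb^\top=I_q$. For $W=X-\mathbb EX$, it follows that
$$0\preceq\mathbb EWW^\top\preceq\mathbb EXX^\top\preceq M^2qI_p,\qquad 0\preceq\mathbb EW^\top W\preceq M^2pI_q.$$
Let $\|B\|_{S_4}^4=\operatorname{tr}(BB^\top BB^\top)$. By (6),
$$\mathbb E\|W\|_{S_4}^4\le16\,\mathbb E\|X\|^4\le16M^4b_\ell^2\,pq.$$

Expand $\mathbb E\|\sum_iW_i\|_{S_4}^4$. Terms in which an index occurs exactly once vanish. Two of the three pairings give $\|\mathbb EWW^\top\|^2$ and $\|\mathbb EW^\top W\|^2$. The third gives
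$$\mathbb E\operatorname{tr}\big((W_1W_2^\top)^2\big)\le\mathbb E\|W_1W_2^\top\|^2=\|\mathbb EW^\top W\|^2.$$
Since $b_\ell^2\le Cn$, we obtain
$$\mathbb E\|\Xi_k\|_{S_4}^4\le\frac{M^4pq}{n^2}\Big(q+2p+\frac{16b_\ell^2}n\Big)\le C\,\frac{2^{2\ell-h(k)}}{n^2}.$$
Cauchy–Schwarz on the singular values gives $\|B\|_{(s)}^2\le\sqrt s\,\|B\|_{S_4}^2$. Jensen's inequality now yields the second bound. ∎

For a rank profile $\mathbf s=(s_0,\dots,s_L)$ with $L\le\bar L$, define
$$w(\mathbf s)=\sum_{\ell\le L}w_\ell(s_\ell),\qquad \|\Xi\|_{\mathbf s}^2=\sum_{|k|\le L}\|\Xi_k\|_{(s_{|k|})}^2.$$
Lemmas 1 and 2 give
$$\mathbb E\|\Xi\|_{\mathbf s}^2\le Cw(\mathbf s)/n.\tag{7}$$

We use the following consequence of Bousquet's inequality [21]. Let $Z$ be the supremum of the empirical means, over $n$ i.i.d. observations, of a countable class of centered functions. Suppose these functions are bounded by $U$ in absolute value and have variances at most $M^2$. Then, with probability at least $1-e^{-t}$,
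$$Z\le2\,\mathbb EZ+M\sqrt{2t/n}+4Ut/(3n).\tag{8}$$

**Lemma 3 (Uniform deviation bound).** *Let $1\le x\le n$, and let $L$ be the largest $\ell\le\bar L$ with $x\le n\omega_\ell$. With probability at least $1-4e^{-x}$, every profile $(s_0,\dots,s_L)$ with $0\le s_\ell\le2^{\ell+2}$ satisfies*
$$\|\Xi\|_{\mathbf s}^2\le C_1\,\frac{w(\mathbf s)+x}n.$$

*Proof.* Fix a profile and put $t=x+2w(\mathbf s)$. Since $L\le\bar L$, we have $w(\mathbf s)\le C2^L(L+1)^{d-1}\le Cn\omega_L$. Hence $t/n\le C\omega_L$.

Let $\mathcal F$ consist of the functions $\sum\xi_{\boldsymbol m}\Phi_{\boldsymbol m}$ supported on levels at most $L$, with $\|\xi\|\le1$ and $\operatorname{rank}\xi_k\le s_{|k|}$. Then
$$\|\Xi\|_{\mathbf s}=\sup_{f\in\mathcal F}\frac1n\sum_i\big(y_if(z_i)-\mathbb E\,yf(z)\big).$$
A countable dense subset gives the same supremum. By (6), $\|f\|_\infty\le b_L$ on $\mathcal F$.

Set $\tau^2=C_2\log(e+n/t)$. Split $y=y'+y''$ with $y''=y\mathbf 1_{|y|>\tau}$, and split $\Xi=\Xi'+\Xi''$ into the corresponding centered parts. For a sufficiently large constant $C_2\ge1$, sub-Gaussianity gives
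$$\mathbb E|y''|\le\mathbb Ee^{|y''|}-1\le\big(\mathbb Ee^{2|y|}\big)^{1/2}\,\mathbb P(|y|>\tau)^{1/2}\le t/n.$$
Markov's inequality then gives $\mathbb P(\sum_i|y_i''|>2t)\le e^{-2t}(1+t/n)^n\le e^{-t}$. Thus $\|\Xi''\|_{\mathbf s}\le3b_Lt/n$ with probability at least $1-e^{-t}$. Also, $\mathbb E\|\Xi''\|_{\mathbf s}\le2b_Lt/n$.

Apply (8) to $\|\Xi'\|_{\mathbf s}$ with $U=2\tau b_L$, and bound its mean by (7) and the triangle inequality. With probability at least $1-2e^{-t}$,
$$\|\Xi\|_{\mathbf s}\le C\sqrt{t/n}\,\big(1+\tau b_L\sqrt{t/n}\big).$$
The function $\eta\mapsto\eta\log(e+1/\eta)$ is increasing, so
$$\tau^2b_L^2\,t/n\le C2^{\beta L}\omega_L\log(e+1/\omega_L)\le C.$$
This proves the bound for one profile. The failure probabilities sum to at most
$$2e^{-x}\sum_{\mathbf s}e^{-2w(\mathbf s)}\le2e^{-x}\prod_{\ell\ge0}\sum_{s\ge0}(1+s)^{-2^{\ell+1}}\le4e^{-x}.\qquad∎$$

### Approximation error

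Let $\mathcal I_H=\bigcup_{h(k)\le H}I_k$.

**Lemma 4 (after [11]).** *Every array supported in $\mathcal I_H$ has Tucker rank at most $C_32^H(H+1)^{d-2}$, where $C_3=2^{d+1}$. Consequently, $e_r(u)\le Cr^{-2\alpha}\log^{2\alpha(d-2)}(1+r)$ on $\mathcal S$.*

*Proof.* If $h(k)\le H$, then for every $j$ either $k_j\le H$ or $|k|-k_j\le H$. The support of the mode-$j$ unfolding is therefore covered by $2^{H+1}$ rows and $\sum_{i\le H}(i+1)^{d-2}2^{i+d-1}$ columns. This bounds its rank.

For $r\ge C_3$, let $H_r$ be the largest $H$ with $C_32^H(H+1)^{d-2}\le r$. Then $2^{H_r}\asymp r/\log^{d-2}(1+r)$. Since $h(k)\le|k|/2$, the set $\mathcal I_{H_r}$ contains all levels up to $2H_r$. Hence $e_r(u)\le R2^{-2\alpha H_r}$. For $r<C_3$, use $e_r(u)\le R$. ∎

### Balancing the errors: proof of Theorem 1

Take
$$A_0=\max\Big(3\cdot2^{d-2}C_1,\ R^2\sup_{\ell\ge0}(\ell+1)2^{-(2\alpha-\beta)\ell}\Big).$$
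The constant $C_1$ does not depend on $v$, so $A_0$ is nonincreasing in $v$.

The part of $\theta$ on level $\ell$ has squared norm at most $R^22^{-2\alpha\ell}\le A\omega_\ell$. Therefore Step 3 cannot increase the error, and the squared error of $\tilde u$ on level $\ell$ never exceeds $4A\omega_\ell$.

Put $x=\log(4/\delta)\le3\log(1/\delta)$. We claim that, with probability at least $1-\delta$, for all $s\ge1$,
$$\|\tilde u-u\|^2\le4e_s(u)^2+C\psi_n(s)^2+Cx/n.\tag{9}$$
If $x>n$, this follows from $\sum_\ell\omega_\ell<\infty$. Otherwise, take $L$ and the event from Lemma 3, and consider three ranges of levels.

*Levels above $\bar L$.* Maximality of $\bar L$ and $2\alpha>\beta$ give
$$n<2^{(\beta+1)(\bar L+1)}(\bar L+2)^d\le C2^{(2\alpha+1)(\bar L+1)}.$$
These levels contribute at most $R^22^{-2\alpha(\bar L+1)}\le C\psi_n(s)^2$.

*Levels $L<\ell\le\bar L$.* If there are any, then $\omega_{L+1}<x/n$. They contribute at most $4A\sum_{\ell>L}\omega_\ell\le Cx/n$.

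*Levels up to $L$.* Restrict all arrays to these levels. Let $\hat\xi_k=[Y_k]_{\hat s_{|k|}}$. Let $\xi$ be any array whose block ranks are bounded by a profile $\mathbf s$ with $s_\ell\le2^{\ell+1}$. Step 2 implies
$$\|\hat\xi-\theta\|^2\le\|\xi-\theta\|^2+2\langle\Xi,\hat\xi-\xi\rangle+A\,\frac{w(\mathbf s)-w(\hat{\mathbf s})}n.$$
The block ranks of $\hat\xi-\xi$ are bounded by $\mathbf s+\hat{\mathbf s}$. Hence
$$2\langle\Xi,\hat\xi-\xi\rangle\le2\|\Xi\|_{\mathbf s+\hat{\mathbf s}}\|\hat\xi-\xi\|\le3\|\Xi\|_{\mathbf s+\hat{\mathbf s}}^2+\tfrac12\|\hat\xi-\theta\|^2+\|\xi-\theta\|^2.$$
Also, $w(\mathbf s+\hat{\mathbf s})\le2^{d-2}(w(\mathbf s)+w(\hat{\mathbf s}))$. Lemma 3 and the choice of $A_0$ now give
$$\|\hat\xi-\theta\|^2\le4\|\xi-\theta\|^2+4Aw(\mathbf s)/n+6C_1x/n.\tag{10}$$

Let $f$ have Tucker rank at most $s$. Put $\mu=\log(1+\min(s,n))$ and $N=(n/\mu^{d-1})^{1/(2\alpha+1)}$. Take $\xi_{\boldsymbol m}=\langle f,\Phi_{\boldsymbol m}\rangle$ on the levels with $2^\ell\le N$, and zero elsewhere. Each retained block is a submatrix of a mode unfolding of $f$. We may therefore take $s_\ell=\min(s,2^{\ell+1})\le\min(s,2n)$ on these levels, and $s_\ell=0$ elsewhere. Then
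$$\|\xi-\theta\|^2\le\|f-u\|^2+R^2N^{-2\alpha},\qquad w(\mathbf s)\le CN\mu^{d-1}.$$
Both $N^{-2\alpha}$ and $N\mu^{d-1}/n$ equal $\psi_n(s)^2$. Substituting in (10) and taking the infimum over $f$ proves (9).

Finally, the projections in Step 4 commute, and each is optimal for its unfolding. Thus
$$\|\tilde u-\hat u_r\|^2\le\sum_j\|(I-P_j)\tilde u\|^2\le d\,e_r(\tilde u)^2.$$
For $s\le r$, we have $e_r(\tilde u)\le e_s(u)+\|\tilde u-u\|$. Together with (9), this proves (2). The last assertion of the theorem is Lemma 4. ∎

### Sample complexity: proof of Corollary 1

By Lemma 4, the rank $r_\epsilon=\lceil C\epsilon^{-1/(2\alpha)}\log^{d-2}(1/\epsilon)\rceil$ satisfies $e_{r_\epsilon}(u)\le c\epsilon$ on $\mathcal S$. Use (2) with $s=\min(r,r_\epsilon)$. Then $e_s(u)\le c\epsilon$ and $\log(1+s)\le C\log(1+\min(r,1/\epsilon))$. With suitable constants, each of the three terms in (2) is at most $\epsilon/3$. ∎

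## Appendix B. Proof of Theorem 2

The upper bound follows by integrating the tail bound (2).

**All estimators.** Put $\mu=\log(1+\min(r,n))$ and $N=\max\{1,(n/\mu^{d-1})^{1/(2\alpha+1)}\}$. Since $n/\mu^{d-1}\ge c\sqrt n$, we have
$$N^{2\alpha+1}\asymp n/\mu^{d-1},\qquad \log(1+N)\asymp\log(1+n).$$
Let $t=\lfloor\min(r,N)^{1/(d-1)}\rfloor$, so that $\log(1+t)\asymp\mu$. Define
$$\mathcal J=\{\boldsymbol m:\ m_2,\dots,m_d\le t,\ \ m_1\cdots m_d\le N\}.$$
An array supported in $\mathcal J$ has mode-1 rank at most $t^{d-1}\le r$, and its other mode ranks are at most $t\le r$. Since $t^{d-1}\le N$,
$$|\mathcal J|=\sum_{m_2,\dots,m_d\le t}\Big\lfloor\frac N{m_2\cdots m_d}\Big\rfloor\asymp N\mu^{d-1}.$$
On $\mathcal J$, we have $\nu_{\boldsymbol m}\le c_0^{-d}N$. For a small constant $c'$, the choice $\eta^2=c'/n$ therefore satisfies
$$\eta^2\le\frac{\sigma^2}{4n},\qquad \eta^2|\mathcal J|\max_{\boldsymbol m\in\mathcal J}\nu_{\boldsymbol m}^{2\alpha}\le R^2.\tag{11}$$

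For every sign vector $\zeta$, the field $u_\zeta=\eta\sum_{\mathcal J}\zeta_{\boldsymbol m}\Phi_{\boldsymbol m}$ lies in $\mathcal S_r$. We apply Assouad's argument. Flipping one sign changes the law of the sample by Kullback–Leibler divergence $2n\eta^2/\sigma^2\le1/2$, hence by total variation at most $1/2$. Under uniform signs, any estimator thus gets each sign wrong with probability at least $1/4$. Consequently,
$$\mathbb E_\zeta\mathbb E\|\hat u-u_\zeta\|^2\ge\eta^2|\mathcal J|/4\ge c\,\psi_n(r)^2.\tag{12}$$

**Linear estimators.** The risk of a linear estimator is $B_0+B(u)$, where
$$B_0=\sigma^2\sum_i\mathbb E\|G_i\|^2,\qquad B(u)=\mathbb E\Big\|\sum_iu(z_i)G_i-u\Big\|^2.$$
Use the construction above with $r=n$. By (11), each field $u_{\boldsymbol m}=\eta|\mathcal J|^{1/2}\Phi_{\boldsymbol m}$, $\boldsymbol m\in\mathcal J$, belongs to $\mathcal S_1$. We may assume that their risks are finite. Then $B$ is a quadratic form on their span, and
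$$\mathbb E_\zeta B(u_\zeta)=\eta^2\sum_{\mathcal J}B(\Phi_{\boldsymbol m})\le\max_{\mathcal J}B(u_{\boldsymbol m}).$$
By (12), some $u_{\boldsymbol m}$ has risk at least $c\,\psi_n(n)^2$. ∎

## Appendix C. Proof of Theorem 3

Write $D=D_{n,r}$ and $\mu=\log(1+\min(r,n))$, so that $\mu\to\infty$. The function $V_d(\gamma)/\min(\gamma,1)^{d-1}$ is positive and continuous. It is constant near zero and for $\gamma\ge1$. Hence $D\asymp\mu^{d-1}$, and $V_d(\gamma_n')\sim V_d(\gamma_n)$ whenever $\gamma_n'\sim\gamma_n$.

Define $N$, $\mathcal R^*$ and Pinsker's weights by
$$\frac{\sigma^2DN^{2\alpha+1}}n\cdot\frac{\alpha}{(\alpha+1)(2\alpha+1)}=R^2,\qquad \mathcal R^*=\frac{\sigma^2DN}n\cdot\frac\alpha{\alpha+1},\qquad \pi_{\boldsymbol m}=\big(1-(\nu_{\boldsymbol m}/N)^\alpha\big)_+.\tag{13}$$
Then $\mathcal R^*$ is the right side of (4), and $\log N\sim\log n/(2\alpha+1)$.

### Counting the coefficients left free by the rank constraint

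**Lemma 5.** *Let $H=H(n)$ be integers with $H\sim\log_2r$. If $\varphi$ is continuous on $[0,\infty)$ and vanishes on $[1,\infty)$, then*
$$\sum_{\boldsymbol m\in\mathcal I_H}\varphi(\nu_{\boldsymbol m}/N)=DN\Big(\int_0^1\varphi+o(1)\Big).$$

*Proof.* Let $Q_\ell$ count the $k$ with $|k|=\ell$ and $h(k)\le H$. If $\ell\le2H$, then $Q_\ell=\binom{\ell+d-1}{d-1}$. If $\ell>2H$, there are two disjoint cases: exactly one coordinate is at least $\ell-H$, or all coordinates are at most $H$. Inclusion–exclusion gives
$$Q_\ell=d\binom{H+d-1}{d-1}+\sum_{i:\ i(H+1)\le\ell}(-1)^i\binom di\binom{\ell-i(H+1)+d-1}{d-1}.$$
For $\ell>dH$, this alternating sum vanishes, as does the one in $V_d(H/\ell)$. Expanding the binomial coefficients in each case yields, for $\ell\ge1$,
$$Q_\ell=\frac{\ell^{d-1}}{(d-1)!}V_d(H/\ell)+O\big((1+\min(\ell,H))^{d-2}\big).\tag{14}$$

Only levels $\ell\le\log_2N$ contribute to the sum in the lemma. Their blocks in $\mathcal I_H$ have $h(k)\le C\mu$, so $Q_\ell\le CD$ by Lemma 1. Fix $J\ge1$. Since $|I_k|\le2^{|k|+d}$, the levels below $\log_2N-J$ contribute $O(2^{-J}DN)$. On the remaining levels, (14) gives, uniformly,
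$$Q_\ell\sim\frac{D}{c_1\cdots c_d(\log2)^{d-1}}.$$

On each such level, only $O(\mu^{d-3/2})=o(D)$ of the counted blocks have $\min_jk_j\le\sqrt\mu$. Indeed, a smallest coordinate has $O(\sqrt\mu)$ possible values, $d-2$ others have $O(\mu)$ values each, and the largest is then determined.

For the other blocks, we use $\#\{m:\nu_{j,m}\le y\}\sim c_jy$. As $\min_jk_j\to\infty$, the measure that gives mass $2^{-|k|}$ to each point $(2^{-k_j}\nu_{j,m_j})_j$, $\boldsymbol m\in I_k$, converges weakly to $c_1\cdots c_d$ times Lebesgue measure on $[1,2]^d$. The convergence is uniform over the bounded equicontinuous family $t\mapsto\varphi(at_1\cdots t_d)$, $0\le a\le1$. The sum in the lemma is therefore
$$\frac D{(\log2)^{d-1}}\sum_{\ell\in\mathbb Z}2^\ell\int_{[1,2]^d}\varphi\Big(\frac{2^\ell t_1\cdots t_d}N\Big)\,dt+o(DN)+O(2^{-J}DN).$$
The last error term includes the cost of extending the sum to all $\ell\in\mathbb Z$.

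Substitute $y=2^\ell t_1$. The intervals of integration in $y$ tile $(0,\infty)$, so the sum over $\ell$ equals
$$N\int_0^1\varphi\ \cdot\int_{[1,2]^{d-1}}\frac{dt_2\cdots dt_d}{t_2\cdots t_d}=N(\log2)^{d-1}\int_0^1\varphi.$$
Let $n\to\infty$, and then $J\to\infty$. ∎

Applying Lemma 5 to $(1-t^\alpha)_+$, its square, and $t^\alpha(1-t^\alpha)_+$ gives
$$\frac{\sigma^2}n\sum_{\mathcal I_H}\pi_{\boldsymbol m}\sim\mathcal R^*,\qquad \frac{\sigma^2}n\sum_{\mathcal I_H}\pi_{\boldsymbol m}^2\sim\frac{2\alpha\,\mathcal R^*}{2\alpha+1},\qquad \frac{\sigma^2N^\alpha}n\sum_{\mathcal I_H}\nu_{\boldsymbol m}^\alpha\pi_{\boldsymbol m}\to R^2.\tag{15}$$

### Upper bound

Take $H=\lceil\log_2r\rceil$. All estimates below are uniform over $u\in\mathcal S_r$.

**Coefficients in $\mathcal I_H$.** We first remove the contribution of $u$ to the variance. Let $\bar\theta_{\boldsymbol m}$ be the empirical coefficient from the first $n_0=\lceil\sqrt n\rceil$ observations if $\nu_{\boldsymbol m}\le\log n$, and zero otherwise. Put $\bar u=\sum\bar\theta_{\boldsymbol m}\Phi_{\boldsymbol m}$. At most $\log^dn$ coefficients are retained, so (5) gives
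$$\mathbb E\|\bar u-u\|_\infty^2\le C\big((\log n)^{d+\beta}/n_0+(\log n)^{\beta-2\alpha}\big)\to0.$$
Define
$$\check\theta_{\boldsymbol m}=\bar\theta_{\boldsymbol m}+\frac1{n-n_0}\sum_{i>n_0}\big(y_i-\bar u(z_i)\big)\Phi_{\boldsymbol m}(z_i).$$
Conditionally on the first $n_0$ observations, this is unbiased for $\theta_{\boldsymbol m}$, with variance at most $(\sigma^2+\|\bar u-u\|_\infty^2)/(n-n_0)$. Estimate $\theta_{\boldsymbol m}$ by $\pi_{\boldsymbol m}\check\theta_{\boldsymbol m}$. Since $1-\pi_{\boldsymbol m}\le(\nu_{\boldsymbol m}/N)^\alpha$, the risk on $\mathcal I_H$ is at most
$$R^2N^{-2\alpha}+(1+o(1))\frac{\sigma^2}n\sum_{\mathcal I_H}\pi_{\boldsymbol m}^2=(1+o(1))\mathcal R^*.$$
Here we used (15) and $R^2N^{-2\alpha}=\mathcal R^*/(2\alpha+1)$.

**Coefficients outside $\mathcal I_H$.** On blocks with $h(k)>H$ and $2^{|k|}\le N\sqrt\mu$, use $[Y_k]_r$. Since $\operatorname{rank}\theta_k\le r$, the error $\Delta=[Y_k]_r-\theta_k$ satisfies $\|\Delta\|^2\le2\langle\Xi_k,\Delta\rangle$. Hence $\|\Delta\|\le2\|\Xi_k\|_{(2r)}$.

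For large $n$ we have $(N\sqrt\mu)^\beta\le n$, so Lemma 2 applies. If any such block exists, then $H\le C\log n$, and so $H+1\le C\mu$. By the first sum in Lemma 1, the total risk on these blocks is
$$O\big(N\sqrt\mu\,\mu^{d-2}/n\big)=o(\mathcal R^*).$$
Estimate all remaining coefficients by zero. This costs at most $R^2(N\sqrt\mu)^{-2\alpha}=o(\mathcal R^*)$. Thus $\mathcal R_{n,r}\le(1+o(1))\mathcal R^*$, and the estimator uses only polynomially many averages and SVDs.

### Lower bound

Take $H=H_r$ from Lemma 4, which also satisfies $H\sim\log_2r$. Let $\mathcal J=\{\boldsymbol m\in\mathcal I_H:\nu_{\boldsymbol m}<N\}$.

Fix $0<\eta<1$. Choose a smooth, compactly supported density with second moment at most $1-\eta$ and Fisher information at most $(1-\eta)^{-2}$. To obtain one, multiply the centered Gaussian density of variance $(1-\eta)^{3/2}$ by the square of a sufficiently wide smooth cutoff, and normalize.

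Let $\zeta_{\boldsymbol m}$ be independent with this density. Define a prior by
$$\theta_{\boldsymbol m}=a_{\boldsymbol m}\zeta_{\boldsymbol m},\qquad a_{\boldsymbol m}^2=\frac{\sigma^2}n\big((N/\nu_{\boldsymbol m})^\alpha-1\big)\qquad(\boldsymbol m\in\mathcal J),$$
with all other coefficients zero. By Lemma 4, every draw has Tucker rank at most $r$.

By (15), $\sum_{\mathcal J}\nu_{\boldsymbol m}^{2\alpha}a_{\boldsymbol m}^2\to R^2$. Each term is at most $\sigma^2N^{2\alpha}/n=O(1/(DN))$. Hoeffding's inequality therefore gives, for large $n$,
$$\mathbb P(u\notin\mathcal S_r)\le e^{-c_\eta DN}.$$
Every draw has $\|u\|\le C_\eta$. We may also restrict to estimators with $\|\hat u\|\le R$, since projection onto this ball cannot increase the loss on $\mathcal S_r$. Hence $\mathcal R_{n,r}$ is at least the Bayes risk minus $C_\eta e^{-c_\eta DN}=o(\mathcal R^*)$.

We use the van Trees inequality [19]. For a regular scalar model with constant Fisher information $I$, and a smooth compactly supported prior with Fisher information $I'$, it bounds the Bayes squared error below by $1/(I+I')$. Apply it to $\theta_{\boldsymbol m}$, conditionally on the other coefficients. The sample has Fisher information $n\,\mathbb E\Phi_{\boldsymbol m}^2/\sigma^2=n/\sigma^2$, so
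$$\mathbb E\big(\langle\hat u,\Phi_{\boldsymbol m}\rangle-\theta_{\boldsymbol m}\big)^2\ge\Big(\frac n{\sigma^2}+\frac1{(1-\eta)^2a_{\boldsymbol m}^2}\Big)^{-1}\ge(1-\eta)^2\,\frac{\sigma^2}n\,\pi_{\boldsymbol m}.$$
Summing over $\mathcal J$ and using (15) gives $\liminf\mathcal R_{n,r}/\mathcal R^*\ge(1-\eta)^2$. Letting $\eta\to0$ completes the proof. ∎
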